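# A Single Typed Graphlet Attains the Low-Degree Threshold for a Planted Cluster in Heterogeneous Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Typed graphlets are used to cluster heterogeneous graphs, but existing guarantees do not say which graphlet to use, or whether another method could find clusters that every graphlet misses. We study both questions for one planted cluster in a random heterogeneous graph or hypergraph. The node and edge types are arbitrary but fixed, and all sizes and densities are known and scale as powers of $n$. For each node type we define a margin $\mu$ by a max–min formula over typed graphlets. If $\mu>0$, centered counts of a single typed graphlet recover the cluster nodes of that type exactly, in polynomial time. If $\mu<0$, every polynomial of degree up to a small power of $n$ has vanishing correlation with cluster membership. The critical case $\mu=0$ is left open. For bounded edge arity, linear programming approximates $\mu$ and yields a nearly best graphlet, while deciding whether $\mu>0$ is NP-hard. Under a density condition on the cluster, we obtain explicit thresholds for multiplex and bipartite graphs. The bipartite threshold can be a staircase with infinitely many steps. We also give, for every $m\ge2$, a model with $m$ relations in which the cluster is recoverable, yet low-degree polynomials fail on any $m-1$ of the relations.

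## 1 Introduction

Finding a cluster is a basic task in network analysis. Many networks are heterogeneous: they contain several kinds of nodes, such as users, items and tags, joined by several kinds of relations. The evidence for a cluster may then be spread over many relations with very different sizes and densities.

Carranza, Rossi, Rao and Koh [4] proposed to collect this evidence with *typed graphlets*, small subgraphs that carry node and edge types. Given a typed graphlet $H$, their spectral method finds a cut whose $H$-conductance satisfies a Cheeger-type bound. That bound compares the output with the best cut for the same $H$. It leaves three questions open. Are typed graphlets as powerful as other efficient methods? Which typed graphlet should be used? When does a joint analysis reveal a cluster that the separate relations do not?

In this paper, we answer these questions for one planted cluster whose known parameters scale polynomially. The competing methods are low-degree polynomials in the edge indicators. This class is a standard proxy for efficient algorithms [14], and it contains all linear combinations of subgraph counts up to the given degree. Our lower bounds concern this class only.

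The main result (Theorem 1) is that **one typed graphlet reaches the threshold of the whole class**. It holds for any fixed collection of coupled matrices and tensors, and for each node type separately. The threshold is the zero set of an explicit margin. The difficulty lies in the lower bound, since a combination of individually useless graphlet counts might cancel their noise and keep their signal. We exclude this by showing that the noise sources form a lattice on which their exponent is submodular.

The margin is a supremum over graphlets of all sizes. For bounded arity, we show that a polynomial-size linear program approximates it and describes a suitable graphlet (Theorem 2).

We then solve three families of graph models, under a density condition on the cluster. With one node type, extra edge types never improve on the threshold of the best one (Corollary 1). With two node types and one relation, the threshold can be a staircase (Corollary 2). With more node types, it can encode a knapsack problem, and arbitrarily many relations can be jointly necessary (Corollary 3).

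Section 2 gives the framework and Section 3 proves the two theorems. Section 4 derives the explicit thresholds. Section 5 discusses related work and Section 6 concludes.

## 2 Framework

Table 1 lists the main notation.

**Table 1: Summary of notation.**

| Symbol | Meaning |
|---|---|
| $S$, $x_v$ | planted cluster, indicator of $v\in S$ |
| $s_i$, $g_i$ | size and rarity exponents of the cluster in node type $i$ |
| $c_r$, $d_r$ | cost and contrast exponents of edge type $r$ |
| $V(J)$ | nodes covered by the edge set $J$ |
| $J_I$ | edges of $J$ that meet the node set $I$ |
| $\Phi(I,J)$ | score of a piece |
| $\mu(H)$, $\mu_j$ | margin of a graphlet, margin of a node type |

### 2.1 Heterogeneous Graph Model

**Definition 1 (Schema).** A schema has finitely many node types and edge types. Each edge type $r$ has a *signature*, a multiset of $k_r\ge2$ node types. An edge of type $r$ is a set of $k_r$ distinct nodes with these types, tagged with $r$. Different edge types may share a signature. We assume that every node type occurs in some signature, and we write $k=\max_r k_r$.

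**Definition 2 (Planted Cluster).** Let $V_i$ be the set of nodes of type $i$. Each node of $V_i$ joins $S$ independently with probability $\rho_i\le1/2$. Given $S$, all possible edges appear independently. An edge of type $r$ has probability $p_r$ if all its nodes lie in $S$, and $q_r$ otherwise, where $0<q_r<p_r\le1/2$. With $\lambda_r=p_r-q_r$, we assume
$$
\rho_i|V_i|=\Theta(n^{s_i}),\qquad \rho_i=\Theta(n^{-g_i}),\qquad \frac{\lambda_r^2}{p_r}=\Theta(n^{-c_r}),\qquad \frac{p_r}{q_r}=\Theta(n^{d_r}).
$$
The schema and the exponents $s_i>0$ and $g_i,c_r,d_r\ge0$ are fixed as $n\to\infty$. We know the types and parameters, and we observe the edge indicators $Y_e$.

For example, $p_r=n^{-a}$ and $q_r=n^{-b}$ with $0<a<b$ give $c_r=a$ and $d_r=b-a$. Nodes and edges inherit the parameters of their types. We write $s(U)=\sum_{v\in U}s_v$ and $\lambda^J=\prod_{e\in J}\lambda_e$, and similarly for the other parameters.

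### 2.2 Graphlets

**Definition 3 (Rooted Typed Graphlet).** A rooted typed graphlet $H$ is a finite, nonempty, connected set of typed edges with a root $o\in V(H)$. A *copy* of $H$ at a node $u$ is the image of $H$ under an injective, type-preserving map that sends $o$ to $u$. A copy consists of possible edges, which need not be present.

**Definition 4 (Centered Typed-Graphlet Degree).** For a set $F$ of possible edges, let $A_F=\prod_{e\in F}(Y_e-q_e)$. The centered typed-graphlet degree of $u$ is
$$
Z_H(u)=\sum_{F\text{ a copy of }H\text{ at }u}A_F .
$$

### 2.3 Typed-Graphlet Margin

**Definition 5 (Piece).** Fix a root $o$. A piece is a pair $P=(I,J)$, where $J$ is a set of edges and $I\subseteq V(J)\setminus\{o\}$. It is a piece *of* an edge set $F$, written $P\preceq F$, if $J\subseteq F$ and no edge of $F\setminus J$ meets $I$. Its score is
$$
\Phi(I,J)=s\big(V(J)\setminus\{o\}\big)-g(I)-c(J)+d(J_I).
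$$

A piece describes one source of noise in $Z_H$: two copies share the edges $J$, and the shared nodes $I$ lie outside the cluster.

**Definition 6 (Margin).** The margins of a graphlet $H$ and of a node type $j$ are
$$
\mu(H)=\min_{(I,J)\preceq H,\ J\ne\varnothing}\frac{\Phi(I,J)}{|J|},\qquad \mu_j=\sup\{\mu(H):\text{the root of }H\text{ has type }j\}.
$$

*Note.* Adding $t$ to every $c_r$ lowers $\mu_j$ by exactly $t$. Hence the exponents with $\mu_j=0$ form a set of measure zero.

### 2.4 Typed-Graphlet Clustering

#### 2.4.1 Algorithm

> **Algorithm 1: Centered Typed-Graphlet Clustering**
>
> **Input:** the observed graph, a graphlet $H$ with root type $j$, an odd integer $L$.
> **Output:** an estimate of $S\cap V_j$.
>
> 1. Split the nodes into $L$ groups, dividing each type as evenly as possible.
> 2. For each $u\in V_j$ and each group, compute $Z_H(u)$ using only copies whose non-root nodes lie in that group.
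> 3. Let the group vote for $u$ if this value exceeds half its expectation given $x_u=1$.
> 4. Return the nodes that receive a majority of the votes.

#### 2.4.2 Discussion

The counts used here differ from those of [4]. They are rooted and centered, they match types by position, and they are thresholded directly. We make no claim about the spectral sweep of [4].

## 3 Theoretical Analysis

We first prove four lemmas. Lemma 1 expands the variance of any polynomial. Lemma 2 bounds the variance of one graphlet count from above, and Lemma 3 bounds the variance of any polynomial from below. Lemma 4 combines the lower bounds for different pieces. Theorem 1 follows from these. Lemma 5 then gives a local description of the margin, which leads to Theorem 2.

### 3.1 Optimality of a Single Graphlet

Fix a node $u$ of type $j$, which serves as the root of all pieces. Let $\mathbb E_b$ and $\operatorname{Var}_b$ denote expectation and variance given $x_u=b$. Put $x^U=\prod_{v\in U}x_v$ and
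$$
\rho^U=\prod_{v\in U\setminus\{u\}}\rho_v .
$$
Every polynomial of degree at most $D$ in the edge indicators has the form $f=\sum_{|F|\le D}f_FA_F$. Define its signal and noise by
$$
\Delta(f)=\mathbb E_1f-\mathbb E_0f,\qquad \mathcal N(f)=\operatorname{Var}_0f+\operatorname{Var}_1f .
$$
Finally, let $\nu_e=\operatorname{Var}(Y_e\mid x)$ and
$$
\varphi_F=f_F\lambda^F\rho^{V(F)},\qquad h_J(x)=\sum_{F\supseteq J}f_F\,\lambda^{F\setminus J}x^{V(F\setminus J)}.
$$

**Lemma 1.** *We have $\Delta(f)=\sum_{F:\,u\in V(F)}\varphi_F$ and*
$$
\operatorname{Var}_bf=\operatorname{Var}_bh_\varnothing+\sum_{J\neq\varnothing}\mathbb E_b\big[h_J^2\,\nu^J\big].
$$

*Proof.* Write $Y_e-q_e=\lambda_ex^{V(e)}+\xi_e$. Given $x$, the $\xi_e$ are independent, with mean zero and variance $\nu_e$. Expanding the products gives $f=\sum_Jh_J\,\xi^J$. Thus $f$ has conditional mean $h_\varnothing$ and conditional variance $\sum_{J\ne\varnothing}h_J^2\nu^J$. Both claims follow. ∎

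**Lemma 2.** *Let $\mu(H)>0$ and $\eta=\min\{\mu(H),\min_is_i\}$. Then $f=Z_H(u)$ satisfies $\mathbb E_0f=0$ and $\mathcal N(f)=O(n^{-\eta})\,(\mathbb E_1f)^2$.*

*Proof.* Let $N$ be the number of copies of $H$ at $u$, and let $M=\mathbb E_1f$. Each copy $F$ has $\lambda^F\rho^{V(F)}=M/N$.

When $x_u=0$ we have $h_\varnothing=0$, so $\mathbb E_0f=0$. All $h_J$ and $\nu_e$ are nonnegative and nondecreasing in $x$. Lemma 1 therefore gives $\operatorname{Var}_0f\le\operatorname{Var}_1f$.

Expand $\operatorname{Var}_1f$ over ordered pairs of copies $F,F'$, and put $U=(V(F)\cap V(F'))\setminus\{u\}$. There are $O(1)$ possibilities for the multiset of types in $U$. Each occurs for $O\big(N^2/\prod_{v\in U}|V_{\operatorname{type}(v)}|\big)$ pairs.

A pair contributes to $\operatorname{Var}_1h_\varnothing$ only if $U\ne\varnothing$, and then at most $(M/N)^2/\rho^U$. These terms total $O(M^2n^{-\min_is_i})$.

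For $\varnothing\ne J\subseteq F\cap F'$, split the expectation according to $I=\{v\in V(J):x_v=0\}$. The term vanishes unless $(I,J)$ is a piece of both copies and all their nodes outside $I$ lie in $S$. It is then at most
$$
\lambda^{F\setminus J}\lambda^{F'\setminus J}\rho^{(V(F)\cup V(F'))\setminus I}q^{J_I}p^{J\setminus J_I}
=\frac{(M/N)^2}{\rho^U\rho^I}\Big(\frac p{\lambda^2}\Big)^J\Big(\frac qp\Big)^{J_I}.
$$
Summing over the pairs with a given overlap pattern gives
$$
O\big(M^2n^{-s(U)+g(I)+c(J)-d(J_I)}\big)=O\big(M^2n^{-\Phi(I,J)}\big),
$$
because $U\supseteq V(J)\setminus\{u\}$. There are $O(1)$ patterns, and $\Phi(I,J)\ge\mu(H)$ for each. ∎

For an arbitrary polynomial $f$ and a piece $P=(I,J)$, define
$$
T_P=\sum_{F:\ P\preceq F,\ u\in V(F)}\varphi_F,\qquad
\omega(P)=2^{1+|I|+|J|}\rho^{V(J)}\rho^I\Big(\frac{\lambda^2}p\Big)^J\Big(\frac pq\Big)^{J_I}.
$$

**Lemma 3.** *Every polynomial $f$ satisfies $\sum_PT_P^2/\omega(P)\le\mathcal N(f)$, where the sum is over all nonempty pieces.*

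*Proof.* Let $\mathcal E_P$ be the event that $x=0$ on $I$ and $x=1$ on $V(J)\setminus(I\cup\{u\})$. Put
$$
W_P=\sum_{b=0,1}\mathbb E_b\big[h_J^2\,\nu^J\,\mathbf 1_{\mathcal E_P}\big].
$$
For fixed $J$ these events are disjoint, so Lemma 1 gives $\sum_PW_P\le\mathcal N(f)$. It remains to show that $T_P^2\le\omega(P)W_P$.

Let $m_b=\mathbb E_b[h_J\mid\mathcal E_P]$. On $\mathcal E_P$, the monomial $x^{V(F\setminus J)}$ vanishes unless $P\preceq F$. Hence
$$
\lambda^J\rho^{V(J)}m_1=\sum_{F:\,P\preceq F}\varphi_F .
$$
If $u\in V(J)$, the right side equals $T_P$, and we set $\mathcal B=\{1\}$. If $u\notin V(J)$, the same computation for $m_0$ keeps only the sets $F$ that avoid $u$. In that case $T_P=\lambda^J\rho^{V(J)}(m_1-m_0)$, and we set $\mathcal B=\{0,1\}$. In both cases,
$$
T_P^2\le2\big(\lambda^J\rho^{V(J)}\big)^2\sum_{b\in\mathcal B}m_b^2 .
$$
The event $\mathcal E_P$ is independent of $x_u$ and has probability at least $2^{-|I|}\rho^{V(J)}/\rho^I$. On this event, with $x_u\in\mathcal B$, we have $\nu^J\ge2^{-|J|}q^{J_I}p^{J\setminus J_I}$. Jensen's inequality gives
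$$
W_P\ge2^{-|I|-|J|}\,\frac{\rho^{V(J)}}{\rho^I}\,q^{J_I}p^{J\setminus J_I}\sum_{b\in\mathcal B}m_b^2 .
$$
The last two displays give the claim. ∎

The next lemma lets us write the signal in terms of the $T_P$, using only pieces of negative score. Its coefficients do not depend on $F$.

**Lemma 4.** *Fix $\varepsilon>0$ and let $\Psi(I,J)=\Phi(I,J)+\varepsilon|J|$. There are integers $a_P$, one for each piece $P=(I,J)$, such that:*

1. *$|a_P|\le2^{|I|+|J|}$;*
2. *$a_P=0$ unless $\Psi(P)<0$;*
3. *$\sum_{P\preceq F}a_P=1$ for every edge set $F$ that has a piece with $\Psi<0$.*

*Proof.* The pieces of $F$, including $(\varnothing,\varnothing)$, are closed under componentwise union and intersection. They form a distributive lattice with top element $(V(F)\setminus\{u\},F)$.

On this lattice $J_I=F_I$. Thus $s(V(J)\setminus\{u\})$ and $d(J_I)$ are coverage functions with nonnegative weights, and the other terms of $\Psi$ are additive. Consequently
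$$
\Psi(P\cup Q)+\Psi(P\cap Q)\le\Psi(P)+\Psi(Q). \tag{1}
$$

Write $(I',J')\le(I,J)$ if $I'\subseteq I$ and $(I',J')\preceq J$. Whenever $P\preceq F$, the pieces $P'\le P$ are exactly the elements below $P$ in the lattice of $F$. In particular, they do not depend on $F$.

Let $\chi(P)=1$ if some $P'\le P$ has $\Psi(P')<0$, and let $\chi(P)=0$ otherwise. Define $a$ recursively by
$$
\sum_{P'\le P}a_{P'}=\chi(P).
$$
Applying this to the top element gives property 3. The Möbius function of a finite distributive lattice takes values in $\{0,\pm1\}$ [17, §3.9], so Möbius inversion gives property 1.

Call $P$ *minimal* if $\Psi(P)<0$ and $\Psi(P')\ge0$ for all $P'<P$. Within one lattice, any union of one or more minimal pieces has $\Psi<0$. To see this, suppose that $\Psi(Q)<0$ and that $P\not\le Q$ is minimal. Then $P\cap Q<P$, so $\Psi(P\cap Q)\ge0$, and (1) gives $\Psi(P\cup Q)<0$.

For property 2, we show by induction that $a_P=0$ unless $P$ is such a union. The empty piece has $a_P=0$. For any other $P$, let $P^*$ be the union of the minimal pieces that are $\le P$, and suppose that $P^*\ne P$. By induction, every $P'<P$ with $a_{P'}\ne0$ satisfies $P'\le P^*$. Therefore $a_P=\chi(P)-\chi(P^*)=0$. ∎

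**Theorem 1.** *Consider the model of Definition 2 and a node type $j$.*

*(a) Suppose that $\mu_j>0$. Let $H$ be any graphlet with root type $j$ and $\mu(H)>0$, and let $L$ be a sufficiently large constant. Then Algorithm 1 runs in polynomial time and returns $S\cap V_j$ with probability $1-o(1)$.*

*(b) Suppose that $\mu_j<0$. Let $0<\varepsilon<-\mu_j$ and $D=o(n^{\varepsilon/k})$. Uniformly over $u\in V_j$ and nonconstant polynomials $f$ of degree at most $D$,*
$$
\Delta(f)^2=O(n^{-\varepsilon})\,\mathcal N(f)\qquad\text{and}\qquad\operatorname{Corr}(f,x_u)^2=O(n^{-\varepsilon}).
$$

*Proof.* (a) Restricting to one group changes no exponent. By Lemma 2 and Chebyshev's inequality, each vote is wrong with probability $O(n^{-\eta})$, for either value of $x_u$. Given $x_u$, the votes depend on disjoint sets of labels and edges, so they are independent. The majority is therefore wrong with probability $O(n^{-\eta L/2})$. Take $L>2(s_j+g_j)/\eta$ and apply a union bound over $V_j$. Since $H$ is fixed, its copies can be enumerated in polynomial time.

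(b) Let $F$ be an edge set with $u\in V(F)$. The component of $u$ in $F$ is a graphlet of margin at most $\mu_j<-\varepsilon$. It has a piece with $\Psi<0$, and this is also a piece of $F$. Lemmas 1 and 4 give
$$
\Delta(f)=\sum_{F:\,u\in V(F)}\varphi_F\sum_{P\preceq F}a_P=\sum_Pa_PT_P .
$$
Only pieces with $1\le|J|\le D$ contribute. By Cauchy–Schwarz and Lemma 3,
$$
\Delta(f)^2\le\mathcal N(f)\sum_{P:\ 1\le|J|\le D}a_P^2\,\omega(P). \tag{2}
$$

Below, $C$ denotes a constant that depends only on the model and may change between uses. A piece with $m$ edges has at most $km$ nodes. Up to type-preserving relabeling of the nodes other than $u$, there are at most $(Cm^k)^m$ such pieces. Each class has at most $\prod_{v\in V(J)\setminus\{u\}}|V_{\operatorname{type}(v)}|$ members, so the sum of $\omega$ over it is at most $C^mn^{\Phi(P)}$.

If $a_P\ne0$, then $\Phi(P)<-\varepsilon m$ and $a_P^2\le C^m$. For large $n$ we have $CD^kn^{-\varepsilon}\le1/2$. The sum in (2) is thus at most
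$$
\sum_{m=1}^D\big(Cm^kn^{-\varepsilon}\big)^m\le Cn^{-\varepsilon}\sum_{m\ge1}m^k2^{1-m}=O(n^{-\varepsilon}).
$$

Finally, $\operatorname{Cov}(f,x_u)=\rho_j(1-\rho_j)\Delta(f)$ and $\operatorname{Var}f\ge\rho_j\mathcal N(f)$. These give the correlation bound. ∎

In case (b), every such polynomial has mean squared error at least $(1-O(n^{-\varepsilon}))\operatorname{Var}x_u$. Asymptotically it does no better than a constant guess.

### 3.2 Choosing the Graphlet

**Lemma 5.** *Suppose that all exponents are nonnegative integers. Every piece of $H$ has $\Phi\ge0$ if and only if there are nonnegative integers $\alpha_{ve},\beta_{ve}$, for $v\in e\in H$, satisfying:*

- *(N) $\sum_e\alpha_{ve}\le s_v$ and $\sum_e\beta_{ve}\ge g_v$ for every $v\ne o$, and all $\alpha_{oe}=0$;*
- *(E) $\sum_v\alpha_{ve}\ge c_e$ and $\sum_v\beta_{ve}\le d_e+\sum_v\alpha_{ve}-c_e$ for every $e$.*

*If such integers exist, we may take $\sum_e\beta_{ve}=g_v$ for $v\neq o$ and all $\beta_{oe}=0$.*

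*Proof.* Given such integers and a piece $(I,J)$,
$$
g(I)\le\sum_{e\in J_I}\sum_v\beta_{ve}\le d(J_I)+\sum_{e\in J}\Big(\sum_v\alpha_{ve}-c_e\Big)\le d(J_I)+s(V(J)\setminus\{o\})-c(J).
$$

For the converse, consider a transportation problem. Each non-root node $v$ supplies $s_v$ units and demands $g_v$ units. Each edge $e$ supplies $d_e$ units and demands $c_e$ units. An edge may draw on its non-root nodes. A node may draw on any incident edge, and on the non-root nodes of that edge.

Take a set $I$ of non-root nodes and a set $J_0$ of edges, and put $J=J_0\cup H_I$. The supply available to them is $s(V(J)\setminus\{o\})+d(J_I)$. This is at least $g(I)+c(J_0)$, because $\Phi(I,J)\ge0$. Hall's theorem gives an integral assignment that meets all demands exactly.

Route each unit through an edge that permits its assignment. Let $\alpha_{ve}$ count the units supplied by $v$ through $e$, and let $\beta_{ve}$ count those delivered to $v$ through $e$. These integers have all the stated properties. ∎

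**Theorem 2.** *Fix $k$. Given a schema of arity at most $k$, rational exponents in $[0,B]$ with $B\ge1$, a node type $j$ and $\varepsilon\in(0,1)$, one can approximate $\mu_j$ within $\varepsilon$ in time polynomial in the input length and $B/\varepsilon$. The computation also yields a description of a graphlet $H$ with root type $j$ and $\mu(H)\ge\mu_j-\varepsilon$.*

The graphlet may be much larger than its description, but it does not depend on $n$.

*Proof.* Round all exponents to multiples of $\delta=\varepsilon/(5k+5)$. This changes every margin by at most $(2k+2)\delta$. Now measure in units of $\delta$, so that the exponents are integers.

For each integer $t$ we construct a linear program with two properties. It is feasible if $t<\mu_j$, and any rational solution yields a graphlet of margin at least $t-k$. Since $|\mu_j|=O(kB/\delta)$ in these units, only polynomially many values of $t$ need testing. The largest feasible $t$ then proves the theorem.

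*Reduction to $t=0$.* Replace every $c_r$ by $c_r+t$. If a resulting $c_r$ is negative, replace $(c_r,d_r)$ by $(0,d_r-c_r)$. This second replacement increases no score. It also preserves the property that all scores are nonnegative: deleting the affected edges of $J\setminus J_I$ does not increase the new score, and afterwards the old and new scores agree.

*The program.* A *port* is a tuple $(r,i,\alpha,\beta)$, where $i$ is in the signature of $r$, and $\alpha\in[0,s_i]$ and $\beta\in[0,g_i]$ are integers. It is *null* if $\alpha=\beta=0$. A *pattern* for $r$ assigns a port to each entry of its signature so that (E) holds.

For each node type $i$, form an acyclic digraph on $\{0,\dots,s_i\}\times\{0,\dots,g_i\}$. Each non-null port $(r,i,\alpha,\beta)$ labels all arcs $(a,b)\to(a+\alpha,b+\beta)$.

The variables are nonnegative weights on the patterns and, in each digraph, a flow from $(0,0)$ to the states with $b=g_i$. We require that:

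- each non-null port carries total flow equal to its weighted number of occurrences in patterns;
- the null ports of node type $j$ occur with total weight at least $1$.

For fixed $k$, the program has polynomial size.

*Feasibility.* If $t<\mu_j$, some graphlet has only nonnegative scores after the reduction. Apply Lemma 5 to it. Each edge gives a pattern, each non-root node gives a path through its non-null ports, and the root gives null ports of type $j$.

*Constructing the graphlet.* Scale a rational solution to be integral, with the number of null ports of each node type $i$ divisible by $g_i+1$. Decompose the flows into paths. Create a node for each path and an edge for each unit of pattern weight, and match equal non-null ports.

Attach the null ports of type $i$ to new nodes, $g_i+1$ at a time, and reset $\beta=1$ on them. Now every node satisfies the two inequalities in (N), and (E) holds with $d_r+k$ in place of $d_r$. Some new node has type $j$ and has $\alpha=0$ on all its ports.

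This structure may have repeated edges, or repeated nodes within an edge. To remove them, let $\mathcal I$ be its set of incidences, and take one copy of each node and edge for every $z\in\mathbb Z_3^{\mathcal I}$. For an incidence $\iota$ between $v$ and $e$, attach $(e,z)$ to $(v,z+\mathbf 1_\iota)$ with the same port. The nodes of each edge are now distinct. Two different edges cannot share two nodes, because $\mathbf 1_\iota-\mathbf 1_{\iota'}$ determines the ordered pair $\iota\ne\iota'$.

Take a copy of the new type-$j$ node as the root, and let $H$ be its component. Lemma 5 gives $\Phi+k|J|\ge0$ on all pieces. Undoing the reduction gives $\mu(H)\ge t-k$. ∎

## 4 Applications

This section computes the sign of the margin for three families of graph schemas. Write
$$
w_r=d_r-c_r,\qquad\gamma_i=g_i-s_i .
$$
Thus $\lambda_r^2/q_r=\Theta(n^{w_r})$. Also, $\gamma_i>0$ means that the expected size of $S\cap V_i$ is polynomially smaller than $\sqrt{|V_i|}$.

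**Definition 7 (Cohesive Model).** A model is cohesive if all edges have two nodes, the edge types connect the node types, and $0<c_r<s_i$ whenever $i$ is in the signature of $r$.

When $d_r>0$, the inequality $c_r<s_i$ says that cluster nodes have polynomially many neighbors in the cluster along each of their relations.

**Definition 8 (Witness).** A witness is a finite typed graph $(V,E)$ with a set $Z$ of *hubs* meeting every component, such that
$$
c(J)<s(V(J)\setminus Z)\ \text{ for all nonempty }J\subseteq E,\qquad\text{and}\qquad w(E)-\gamma(V\setminus Z)>0 .
$$
We call the first condition *sparsity* and the second quantity the *value*. A witness is *rooted* if it is connected and has one hub.

**Lemma 6.** *In a cohesive model, the existence of a witness implies $\mu_j>0$ for all $j$. Conversely, if $\mu_j>0$ for some $j$, then a rooted witness exists.*

*Proof.* For the converse, take $H$ with $\mu(H)>0$. The pieces with $I=\varnothing$ give sparsity, and the piece $(V(H)\setminus\{o\},H)$ gives positive value.

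Now suppose that a witness exists. Take a component of positive value and glue many copies of it along their hubs. Keeping only one hub as the root gives a rooted witness. Let $H$ be a rooted witness with the fewest edges. We claim that $\mu(H)>0$.

Suppose instead that a nonempty piece has $\Phi(I,J)\le0$. Sparsity forces $I\ne\varnothing$. Put $U=V(J)\setminus I$ and $J'=J\setminus J_I$. The value of $H$ minus $\Phi(I,J)$ is positive, and it equals
$$
\sum_C\Big(\big[w(E(C))-\gamma(V(C)\setminus\{o\})\big]-\big[s((U\cap V(C))\setminus\{o\})-c(J'\cap E(C))\big]\Big).
$$
Here $C$ runs over the components of $H-I$, including isolated nodes. For some $C$, the first bracket exceeds the second, and the second is nonnegative by sparsity. This $C$ has fewer edges than $H$. In each of three cases it yields a smaller rooted witness.

- *$C$ contains $o$.* Then $C$ itself is a rooted witness.
- *$C$ avoids $o$ and is a tree.* Since $H$ is connected, $C$ contains a node $b\in U$. Root $C$ at $b$ and charge each edge to its endpoint farther from $b$. By cohesiveness, $C$ is sparse and the second bracket is at least $s_b$. The rooted value therefore exceeds $s_b+\gamma_b=g_b\ge0$.
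- *$C$ avoids $o$ and has a cycle,* where parallel edges count as a cycle. By sparsity and the fractional form of Hall's theorem, each $c_e$ can be split between its endpoints so that every node $v$ receives less than $s_v$. Shift the shares around the cycle until one is zero. Detach that end of its edge and make it a new root of the same type. The result is connected and sparse, and its value is the first bracket.

This proves the claim. It remains to pass between adjacent types. Let $H$ have root type $i$ and $\mu(H)>0$, and let edge type $r$ join $i$ to $j$. Glue $t>g_i/\mu(H)$ copies of $H$ at their root $v$, and join $v$ to a new root of type $j$ by an edge $e$ of type $r$.

A nonempty piece $(I,J)$ of this graphlet restricts to pieces $P_1,\dots,P_t$ of the copies, and
$$
\Phi(I,J)\ge\big(s_i\mathbf 1_{v\in V(J)}-c_r\mathbf 1_{e\in J}\big)-g_i\mathbf 1_{v\in I}+\sum_\ell\Phi(P_\ell).
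$$
The first term is nonnegative, and it is positive if $e\in J$. Hence the total is positive when $v\notin I$. When $v\in I$, every $P_\ell$ is nonempty, so the last sum exceeds $g_i$. Thus $\mu_j>0$, and connectivity of the schema finishes the proof. ∎

To prove that all $\mu_j<0$, it suffices to rule out rooted witnesses after lowering every $c_r$, and so raising every $w_r$, by some small $\varepsilon>0$. We call this the *perturbed model*.

### 4.1 Multiplex Graphs

**Corollary 1.** *Consider a cohesive model with one node type, and put $w_r^*=\min\{\gamma,\gamma c_r/s\}$. If $w_r>w_r^*$ for some $r$, then $\mu>0$. If $w_r<w_r^*$ for all $r$, then $\mu<0$.*

*Proof.* A rooted witness has $c(E)/s<|V|-1\le|E|$. Use the left inequality if $\gamma>0$ and the right one otherwise. Its value is then at most $\sum_e(w_e-w_e^*)$. Under the second hypothesis this is negative, even in the perturbed model.

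Now let $w_r>w_r^*$. If $\gamma\le0$, a single edge with one hub is a witness. Otherwise choose $s'\in(c_r,s)$ with $w_r>\gamma c_r/s'$. Starting at $0$, lay $N$ consecutive half-open intervals of length $c_r$, representing edges. Cover them by $\lceil Nc_r/s'\rceil$ consecutive intervals of length $s'$, representing nodes.

An edge that overlaps two nodes joins them. An edge that overlaps one node joins it to a new hub. Charging edges to nodes by overlap length proves sparsity. The leftmost edge of each component starts at the left end of a node interval, so it has a hub. The value $Nw_r-\lceil Nc_r/s'\rceil\gamma$ is positive for large $N$. ∎

*Note.* Take one edge type, $n$ nodes, $p=n^{-a}$ and $q=n^{-b}$, with $0<a<\min\{b,s\}$. The condition becomes $a<bs$ for $s<1/2$, and $a<b/2+s-1/2$ for $s\ge1/2$. These are the familiar homogeneous thresholds [2, 14].

### 4.2 Bipartite Graphs

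**Lemma 7.** *Suppose that every edge type joins node type $1$ to another node type. Let $\theta\ge0$ satisfy $\gamma_i\ge\theta s_i$ for all $i\ne1$. If every nonempty multiset $E$ of edge types satisfies*
$$
w(E)\le\gamma_1+\theta\,(c(E)-s_1)^+, \tag{3}
$$
*then there is no rooted witness.*

*Proof.* Repeating one edge type many times in (3) gives $w_r\le\theta c_r$. Consider a sparse rooted graphlet. For a node $v$ of type $1$, let $E_v$ be its set of edges. Put $E_o=\varnothing$ if the root has another type. Let $\Lambda$ be the set of non-root nodes of the other types.

Apply sparsity to the union of $E_o$ and all $E_v$ with $c(E_v)>s_1$. This gives
$$
c(E_o)+\sum_{v\ne o}(c(E_v)-s_1)^+\le s(\Lambda).
$$
Since $\gamma(\Lambda)\ge\theta s(\Lambda)$, the value is at most
$$
w(E_o)-\theta c(E_o)+\sum_{v\ne o}\big[w(E_v)-\gamma_1-\theta(c(E_v)-s_1)^+\big]\le0 .\qquad∎
$$

**Corollary 2.** *Consider a cohesive model with two node types and one edge type joining them. If $\min\{\gamma_1,\gamma_2\}\le0$, put $w^*=\min\{\gamma_1,\gamma_2\}$. Otherwise, order the types so that $\gamma_1/s_1\le\gamma_2/s_2=:\theta$, and put*
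$$
w^*=\min_{\ell=1,2,\dots}\frac{\gamma_1+\theta\,(\ell c-s_1)^+}{\ell}.
$$
*Both margins are positive if $w>w^*$, and both are negative if $w<w^*$.*

*Proof.* In the first case, a single edge is a witness when $w>w^*$. Any rooted graphlet has value at most $(w-w^*)|E|$, which settles $w<w^*$.

In the second case, $w<w^*$ implies (3) in the perturbed model whenever $(1+\theta)\varepsilon\le w^*-w$. Lemma 7 then applies.

Now let $w>w^*$, and let $m\ge1$ be the largest integer with $mc<s_1$. The minimized expression decreases for $\ell\le m$ and is nondecreasing for $\ell\ge m+1$. If $\ell=m$ is a minimizer, one type-$1$ node joined to $m$ hubs is a witness.

Otherwise $\ell=m+1$ is a minimizer. For small $\eta>0$, put $\tau=(m+1)c-s_1+\eta\in(0,c)$. Starting at $0$, lay $N$ consecutive intervals of length $\tau$, representing type-$1$ nodes. Cover them by $\lceil N\tau/s_2\rceil$ consecutive intervals of length $s_2$, representing type-$2$ nodes. Join overlapping intervals. Each type-$1$ node now has degree one or two. Raise its degree to $m+1$ with edges to new hubs.

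Charge each overlap length to its type-$2$ node, and all remaining cost to the type-$1$ nodes. Each type-$1$ node receives $s_1-\eta$, and each non-hub type-$2$ node receives at most $s_2$. Thus the graph is sparse. The leftmost type-$1$ node of each component overlaps only one interval, so it is adjacent to a hub. The value
$$
N\big((m+1)w-\gamma_1\big)-\lceil N\tau/s_2\rceil\gamma_2
$$
is positive for small $\eta$ and large $N$. ∎

For example, take $s_1=s_2=1$, $\gamma_1=1$ and $\gamma_2=4$. Then
$$
w^*=\min\Big\{\frac1m,\ 4c-\frac3{m+1}\Big\}\qquad\text{for }\ \frac1{m+1}\le c<\frac1m .
$$
This function has a flat step for every $m$. It meets the line $w=c$, which the homogeneous formula predicts for type $1$, only when $1/c$ is an integer.

*Note.* Cycles can be necessary. Suppose that $w_r<\gamma_i$ for all incident $r$ and $i$. Then the top piece of every rooted tree has $\Phi/|J|\le\max(w_r-\gamma_i)<0$. The proof of Theorem 1(b) uses only the edge sets $F$ with $f_F\ne0$, so it applies to all low-degree polynomials whose monomials are forests. These include counts of self-avoiding meta-paths. In the example above with $c=1/10$ and $1/10<w<1$, all such polynomials fail, while Algorithm 1 succeeds.

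### 4.3 Joint Analysis of Several Relations

**Corollary 3.** *(a) Deciding whether $\mu_j>0$ is NP-hard for cohesive models with rational exponents written in binary.*

*(b) For every $m\ge2$ there is a cohesive model with $m$ edge types in which all margins are positive. After deleting any one edge type, together with the node type it leaves isolated, all margins are negative.*

*Proof.* Let $b_1,\dots,b_m\le K$ be positive integers. Give a central node type the exponents $s_1=K+\frac12$ and $g_1=2K$, so that $\gamma_1=K-\frac12$. Add $m$ outer types with $s=K+1$ and $g=5(K+1)$, so that $\gamma=4s$. Edge type $r$ joins the central type to the $r$th outer type, with $c_r=b_r$ and $d_r=2b_r$. Then $w_r=b_r$, and the model is cohesive.

Suppose that $K$ is a nonnegative integer combination of the $b_r$. A central node with the corresponding edges to distinct hubs has cost $K<s_1$ and value $\frac12$. By Lemma 6, all margins are positive.

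Suppose that $K$ is not such a combination. Perturb by $\varepsilon<1/(10K+10)$ and take $\theta=4$ in Lemma 7. A multiset of edge types with $b$-sum $A\ne K$ has at most $A$ members. The left side of (3) minus the right side is at most
$$
-\tfrac12+\varepsilon K\quad\text{if }A\le K-1,\qquad\qquad\tfrac52-3(A-K)+5\varepsilon A\quad\text{if }A\ge K+1 .
$$
Both bounds are negative, so all margins are negative. Deciding whether $K$ is such a combination is NP-complete [13], which proves (a).

For (b), take $b_r=2^m+2^{r-1}$ and $K=\sum_rb_r=(m+1)2^m-1$. Any representation of $K$ has $t\le m$ terms. Their parts $2^{r-1}$ sum to $(m+1-t)2^m-1$, which has at least $m$ ones in binary. A sum of $t$ powers of two has at most $t$ ones, and fewer if two powers coincide. Hence every $b_r$ is used exactly once, and deleting any edge type leaves no representation. ∎

## 5 Related Work

***Higher-Order Clustering.*** Benson, Gleich and Leskovec [1] proved Cheeger inequalities for motif conductance, and Carranza et al. [4] developed a typed version. Both take the graphlet as an input and bound the quality of a cut for that graphlet. Here the graphlet is derived from the model, and the guarantee concerns a hidden cluster.

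***Planted Clusters in Homogeneous Graphs.*** Bhaskara et al. [2] introduced the log-density threshold and reached it by counting caterpillars with fixed leaves. Schramm and Wein [14] developed low-degree lower bounds for recovery. Dhawan, Mao and Wein [9] treated detection of dense subhypergraphs, including the log-density regime. Sohn and Wein [15] and Fu and Sohn [11] obtained low-degree estimation thresholds for planted graphs and hypergraphs. These are the closest results to Theorem 1. Some are sharp up to the leading constant, whereas we determine only exponents. We claim no novelty for the thresholds with one node type and one edge type.

For block models with many communities, Chin, Mossel, Sohn and Wein [6] showed that recovery is possible below the Kesten–Stigum bound. Carpentier, Giraud and Verzelen [5] established a corresponding threshold through motif counts and low-degree lower bounds. Yu, Zadik and Zhang [18] showed that star counts are optimal among constant-degree tests for detecting a planted subgraph in a dense random graph.

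***Planted Clusters in Heterogeneous Graphs.*** Chlamtáč, Dinitz and Makarychev [7] applied log-density ideas to unbalanced bipartite graphs. Fernandez, Stephan and Zhu [10] showed that, in a two-community non-uniform hypergraph block model, weak recovery is possible once the signal-to-noise ratios of the layers sum to more than one. For a fixed number of layers, that is a constant-factor gain. In Corollary 3, combining relations changes the exponent.

***Techniques.*** Lemma 3 and the Cauchy–Schwarz step follow the strategy of [15]: expand in the underlying independent variables and exhibit a dual certificate. The new ingredient is the certificate of Lemma 4, which works for every schema. Its union argument resembles the treatment of rigid extensions by Shelah and Spencer [16]. The interval constructions adapt the caterpillars of [2] and the balanced rooted trees of Bukh and Conlon [3]. The program in Theorem 2 is a configuration program [12] written in arc-flow form [8].

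## 6 Conclusion

For one planted cluster with known, polynomially scaling parameters, the sign of the typed-graphlet margin gives the low-degree recovery threshold on every schema. A positive margin yields exact recovery from one centered graphlet count. A negative margin rules out all polynomials of degree up to a power of $n$. For bounded arity, a suitable graphlet can be found by linear programming. Several node types produce behavior that cohesive multiplex graphs do not show, including staircase thresholds and relations that succeed only together.

The results do not cover the critical case $\mu_j=0$, where constant or logarithmic factors may matter. They also do not cover models with many clusters, and the lower bounds do not extend to all polynomial-time algorithms.
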